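# A short proof of consistency for band depth template estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cleveland, Zhao and Wu (2018) estimate a template from randomly warped, scaled and shifted copies, using pairwise alignment followed by a band depth median. A short, self-contained proof of their strong consistency theorem is given, in which one sign identity replaces four invariance propositions. The random effects are i.i.d., and the scales and shifts have finite means. The template is absolutely continuous and constant on no interval; the latter holds exactly when the alignment has a unique solution. The median hypothesis is first taken as in the original proof: the sample medians of the true warps tend almost surely to the identity. This convergence is shown to be necessary. For medians taken over all warping functions, it is also proved to hold whenever the identity is the only nondecreasing function of maximal population depth. Two examples show that uniqueness among continuous functions is not enough, and that a template with a flat piece need not be identifiable.

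*Keywords:* Functional data analysis; Template estimation; Time warping; Band depth; Strong consistency

## 1. Introduction

Curves that share a shape often differ in the timing of their features, so that averaging them blurs the shape. Registration corrects the timing, but it determines the template only up to a common change of time, which must be fixed by a centering rule. Kurtek et al. (2011) and Srivastava et al. (2011) studied this problem in the model

$$f_i=c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

with template $g$, time warpings $\gamma_i$, scales $c_i>0$ and shifts $e_i\in\mathbb R$. They centered with a Karcher mean. To gain robustness, Cleveland et al. (2018) centered instead with the band depth median of López-Pintado and Romo (2009). Their Theorem 1 states that the resulting estimator is strongly consistent, up to scale and shift, when the population median of the warps is the identity.

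Their proof rests on four propositions, which show that bands, and then medians, commute with composition and with inversion. It uses two further facts without proof: the form of the optimal alignment, and the convergence of the sample median. The second is delicate, since sample band depth need not converge uniformly (Gijbels and Nagy, 2015).

The combination of invariance with convergence of a median also appears in Arribas-Gil and Romo (2012), for the modified band depth and without registration. Arribas-Gil and López-Pintado (2026) extend that approach to other depths, with convergence of the sample median as a hypothesis. Invariance of bands under a common change of time is also recorded by Cascos and Molchanov (2017).

We keep the outline of Cleveland et al. (2018), which reduces the problem to the median of the true warps and the law of large numbers. The simplification lies in the reduction. Instead of following bands and medians through two group operations, we compare signs once, in Eq. (4). We also prove the two facts that they leave unproved. The alignment follows from expanding a square. The convergence of the median follows from a one-sided argument in the manner of Wald (1949), provided that the identity is the only deepest nondecreasing function. No uniform convergence of the depth is needed.

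Section 2 sets out the estimator and the theorem. Section 3 shows where the hypotheses cannot be relaxed, and Section 4 concludes. The proofs are in the Appendices, where Appendix A alone replaces the original proof and its four propositions.

## 2. Methods

### 2.1. Warping functions and the model

Let $\Gamma$ be the group of increasing diffeomorphisms of $[0,1]$, with identity $\gamma_{id}$. The square-root velocity function (SRVF) of an absolutely continuous $f$ is $q=\operatorname{sign}(\dot f)\sqrt{|\dot f|}$. For $\gamma\in\Gamma$, the SRVF of $f\circ\gamma$ is $(q\circ\gamma)\sqrt{\dot\gamma}$. We write $\|\cdot\|$ for the $\mathbb L^2$ norm.

In Eq. (1), $g$ is absolutely continuous, and each of the sequences $\{\gamma_i\}\subset\Gamma$, $\{c_i\}$ and $\{e_i\}$ is i.i.d. The three sequences may depend on one another. We denote the law of $\gamma_1$ on $C[0,1]$ by $P$, and the sample means of the scales and shifts by $\bar c_n$ and $\bar e_n$.

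### 2.2. Band depth

**Definition 1.** A function $x$ lies in the **band** of $y_1,\dots,y_j$ if
$$\min_r y_r(t)\le x(t)\le\max_r y_r(t)\qquad\text{for all }t\in[0,1].$$

Thus $x$ leaves the band exactly when, at some time, the differences $y_r(t)-x(t)$ are all positive or all negative.

**Definition 2.** Fix $J\ge2$ and let $n\ge J$. The **sample band depth** and the **population band depth** of $x$ are

$$D_n(x)=\sum_{j=2}^J\binom nj^{-1}\#\{i_1<\dots<i_j\le n:\ x\text{ lies in the band of }\gamma_{i_1},\dots,\gamma_{i_j}\},$$

$$D(x)=\sum_{j=2}^J\Pr(x\text{ lies in the band of }\gamma_1,\dots,\gamma_j).$$

The set of maximizers of $D_n$ over $\Gamma$ is denoted by $BM(\gamma_1,\dots,\gamma_n)$, and its elements are the **sample medians**.

This set is nonempty because $D_n$ takes finitely many values. The variant in which only sample curves compete is treated in Appendix B.2.

### 2.3. Template estimation and large sample theory

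#### 2.3.1. Estimation algorithm

**Algorithm 1** (Cleveland et al., 2018). Let $q_1,\dots,q_n$ be the SRVFs of $f_1,\dots,f_n$.

1. Pick a reference index $k\le n$.
2. For each $i$, let $\gamma_i^*=\operatorname{argmin}_{\gamma\in\Gamma}\|q_k-(q_i\circ\gamma)\sqrt{\dot\gamma}\|$.
3. Pick $\bar\gamma_n\in BM(\gamma_1^*,\dots,\gamma_n^*)$.
4. Output $\tilde f_i=f_i\circ\gamma_i^*\circ\bar\gamma_n^{-1}$ and $\hat g_n=\frac1n\sum_{i=1}^n\tilde f_i$.

Step 2 presupposes a unique minimizer. As shown in Appendix A.1, this is equivalent to $g$ being constant on no interval, so we state that assumption explicitly. The estimator then has an exact form.

**Proposition 1.** *Suppose that $g$ is constant on no interval, and put $m_n=\gamma_k\circ\bar\gamma_n^{-1}$. Then*

$$\hat g_n=\bar c_n\,(g\circ m_n)+\bar e_n.\tag{2}$$

*As $\bar\gamma_n$ runs through $BM(\gamma_1^*,\dots,\gamma_n^*)$, the function $m_n$ runs through $BM(\gamma_1,\dots,\gamma_n)$.*

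#### 2.3.2. Large sample theory

Cleveland et al. (2018) assume that the population median is $\gamma_{id}$ "(a.s.)", without naming the class over which it is defined. We consider two precise forms of this hypothesis.

- **(1a)** Almost surely, every sequence $m_n\in BM(\gamma_1,\dots,\gamma_n)$ converges pointwise to $\gamma_{id}$.
- **(1b)** Among nondecreasing functions from $[0,1]$ to $[0,1]$, the only maximizer of $D$ is $\gamma_{id}$.

The first is the form used in their proof. The second refers only to the population.

**Proposition 2.** *Condition (1b) implies condition (1a).*

**Theorem 1.** *In the model of Section 2.1, let $g$ be constant on no interval. Suppose that (1a) or (1b) holds and that $E(c_1)$ and $E(e_1)$ are finite. Then almost surely, for all choices in Steps 1 and 3,*

$$\frac1n\sum_{i=1}^n\tilde f_i\;\longrightarrow\;E(c_1)\,g+E(e_1)\qquad\text{uniformly on }[0,1].$$

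If $g$ has flat pieces, the conclusion still holds when Step 2 returns the particular minimizer $\gamma_i^{-1}\circ\gamma_k$, as the original proof takes it to do. The assumption on $g$ serves only to force that choice.

Proposition 1 and Theorem 1 are proved in Appendix A, and Proposition 2 in Appendix B.

## 3. Results on the hypotheses

This section is not needed for Theorem 1. It shows that our formulation does not lose strength. Details are in Appendix C.

### 3.1. Necessity of the median condition

**Proposition 3.** *In the model of Section 2.1, let $g$ be constant on no interval and let $E(c_1)$ and $E(e_1)$ be finite. Then the conclusion of Theorem 1 implies (1a).*

Hence every reading of the median hypothesis that makes the theorem true implies (1a).

### 3.2. Example 1: a unique continuous median is not enough

Take $J=2$, $g(t)=t$, $c_i=1$ and $e_i=0$. There is a law $P$ on $\Gamma$ for which $\gamma_{id}$ is the only maximizer of $D$ in $C[0,1]$, and yet almost surely
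$$\hat g_n(1/4)\le1/5\qquad\text{for infinitely many }n.$$
The theorem is therefore false if its hypothesis is read merely as uniqueness of the deepest element of $\Gamma$ or of $C[0,1]$. In the example, a function with a jump is as deep as $\gamma_{id}$.

### 3.3. Example 2: a template with a flat piece

Take $J=2$, $c_i=1$ and $e_i=0$. There are two models that satisfy (1b), have different templates with flat pieces, and give the observations the same distribution. No estimator is consistent in both, so the assumption on $g$ cannot simply be dropped.

## 4. Conclusion and discussion

For templates with no flat piece, the estimator of Cleveland et al. (2018) is exactly a scaled and shifted copy of $g$, composed with a sample median of the true warps. One comparison of signs gives this formula, and the consistency theorem follows from it. Apart from the law of large numbers, all that matters is the convergence of that median, for which (1b) is a sufficient condition on the population. We have not treated Algorithm 2 of that paper, the modified band depth, or additive noise that varies with time.

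## Appendix A. Proof of consistency

### A.1. Proof of Proposition 1

*Alignment.* That scaling does not move the optimal warp is known from Kurtek et al. (2011) and Srivastava et al. (2011); we include a proof. Let $V(t)=\int_0^t|\dot g|$, and for $h\in\Gamma$ let $\psi_h$ be the SRVF of $g\circ h$. A change of variables gives $\int_0^t\psi_h^2=V(h(t))$, so $\|\psi_h\|^2=V(1)$ for every $h$. Since $(q_i\circ\gamma)\sqrt{\dot\gamma}=\sqrt{c_i}\,\psi_{\gamma_i\circ\gamma}$, expanding the square yields

$$\|q_k-(q_i\circ\gamma)\sqrt{\dot\gamma}\|^2=(\sqrt{c_k}-\sqrt{c_i})^2\,V(1)+\sqrt{c_kc_i}\,\|\psi_{\gamma_k}-\psi_{\gamma_i\circ\gamma}\|^2 .$$

The last term vanishes at $\gamma=\gamma_i^{-1}\circ\gamma_k$, and hence at every minimizer. Every minimizer therefore satisfies $V\circ\gamma_i\circ\gamma=V\circ\gamma_k$. As $g$ is constant on no interval, $V$ is strictly increasing. So the minimizer is unique, and

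$$\gamma_i\circ\gamma_i^*=\gamma_k.\tag{3}$$

(If $g$ is constant on an interval, uniqueness fails: $\gamma_i^{-1}\circ h\circ\gamma_k$ is a minimizer for every $h\in\Gamma$ that is the identity outside that interval.)

By Eq. (3), $\tilde f_i=c_i\,(g\circ m_n)+e_i$. Averaging gives Eq. (2).

*Median.* For $x\in\Gamma$ put $x^*=x^{-1}\circ\gamma_k$. This is a bijection of $\Gamma$, and $m_n^*=\bar\gamma_n$. At the time $s=x^*(t)$ we have $x(s)=\gamma_k(t)=\gamma_i(\gamma_i^*(t))$. Since $\gamma_i$ is strictly increasing,

$$\operatorname{sign}\big(\gamma_i(s)-x(s)\big)=\operatorname{sign}\big(x^*(t)-\gamma_i^*(t)\big)\qquad\text{for all }i.\tag{4}$$

As $t$ runs over $[0,1]$, so does $s$. Hence $x$ leaves the band of $\gamma_{i_1},\dots,\gamma_{i_j}$ exactly when $x^*$ leaves the band of $\gamma^*_{i_1},\dots,\gamma^*_{i_j}$. The depth of $x$ among the $\gamma_i$ thus equals the depth of $x^*$ among the $\gamma_i^*$, and the bijection matches the two sets of medians. □

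### A.2. Proof of Theorem 1

By Proposition 2 we may assume (1a). Then almost surely $m_n\to\gamma_{id}$ pointwise. The convergence is uniform, because monotonicity gives, for every integer $L\ge1$,
$$\sup_t|m_n(t)-t|\le\max_{0\le l\le L}|m_n(l/L)-l/L|+1/L .$$
Since $g$ is uniformly continuous, $g\circ m_n\to g$ uniformly. Now apply the strong law of large numbers to $\bar c_n$ and $\bar e_n$ in Eq. (2). □

## Appendix B. Convergence of the sample median

### B.1. Proof of Proposition 2

Let $A_j(x)\subset C[0,1]^j$ be the closed set of $j$-tuples whose band contains $x$. For a Borel set $A\subset C[0,1]^j$, let $U_{n,j}(A)$ be the fraction of the tuples $(\gamma_{i_1},\dots,\gamma_{i_j})$, with distinct indices at most $n$, that belong to $A$. Then
$$D_n(x)=\sum_{j=2}^J U_{n,j}(A_j(x)),\qquad D(x)=\sum_{j=2}^J P^j(A_j(x)).$$

We use two classical facts.

- *The strong law for U-statistics:* for each fixed Borel set $A$, $U_{n,j}(A)\to P^j(A)$ almost surely (Serfling, 1980, Section 5.4).
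- *Helly's selection theorem:* every sequence of nondecreasing maps of $[0,1]$ into itself has a pointwise convergent subsequence.

Fix a countable base of open sets in each $C[0,1]^j$. Outside one null set, the strong law holds for all $j\le J$, both for $A_j(\gamma_{id})$ and for every finite union of base sets. Fix such an outcome and any sequence of sample medians $m_n$. By Helly's theorem, it suffices to show that the pointwise limit $x$ of any convergent subsequence is $\gamma_{id}$. All limits below are along that subsequence.

If $(y_1,\dots,y_j)\notin A_j(x)$, then some value $x(t)$ lies strictly above, or strictly below, all the $y_r(t)$. Since $m_n(t)\to x(t)$, the tuple belongs to a base set that is disjoint from $A_j(m_n)$ for all large $n$. The countably many base sets with this property therefore cover the complement of $A_j(x)$.

Given $\varepsilon>0$, some finite union $O$ of them has $P^j(O)\ge1-P^j(A_j(x))-\varepsilon$. Hence
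$$\limsup U_{n,j}(A_j(m_n))\le1-\lim U_{n,j}(O)\le P^j(A_j(x))+\varepsilon .$$
Letting $\varepsilon\to0$ and summing over $j$ gives

$$D(\gamma_{id})=\lim D_n(\gamma_{id})\le\limsup D_n(m_n)\le D(x).\tag{5}$$

The function $x$ is nondecreasing, so (1b) forces $x=\gamma_{id}$. □

### B.2. Two variants

If the sample medians stay in a fixed equicontinuous set, then $x$ in Eq. (5) is continuous. Uniqueness of the maximizer in $C[0,1]$ is then enough.

Suppose next that medians are chosen only among the sample curves. The map $x\mapsto x^*$ sends $\gamma_i$ to $\gamma_i^*$, so Proposition 1, and Theorem 1 under (1a), hold unchanged. Under (1b) we need the additional assumption that $\operatorname{ess\,sup}D(\gamma_1)=D(\gamma_{id})$.

To see that this suffices, fix $i$ and condition on $\gamma_i$. The bands that use index $i$ form a vanishing fraction of all bands, so the strong law gives $D_n(\gamma_i)\to D(\gamma_i)$ almost surely. Thus, almost surely,
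$$\liminf D_n(m_n)\ge\sup_iD(\gamma_i)=D(\gamma_{id}),$$
which replaces the first inequality in Eq. (5).

## Appendix C. Proofs for Section 3

### C.1. Proof of Proposition 3

By Proposition 1, every sequence of sample medians $m_n$ arises from some run of the algorithm. Since $E(c_1)>0$, Eq. (2) and the conclusion of Theorem 1 give $g\circ m_n\to g$.

The total variation of $g\circ m_n$ is $V(m_n(t))$ on $[0,t]$ and $V(1)-V(m_n(t))$ on $[t,1]$. Total variation is lower semicontinuous under pointwise limits. Applying this on both intervals gives
$$\limsup V(m_n(t))\le V(t)\le\liminf V(m_n(t)).$$
As $V$ is strictly increasing, $m_n(t)\to t$. □

### C.2. Construction for Example 1

Let $Z$ have a smooth density supported in $[1,2]$. For $0<|w|<1/8$ define
$$h_w(t)=\tfrac12t+\tfrac12\Pr\big(\tfrac12-wZ\le t\big)+w\,t(1-t).$$
These functions have the following properties.

- Each $h_w$ belongs to $\Gamma$, and $h_w(t)$ is strictly increasing in $w$ for $0<t<1$.
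- We have $h_w(1/4)<1/5$ and $h_w(3/4)>3/4$, so $h_w$ has a fixed point $\tau_w\in(0,1)$.
- As $w\to0$, $h_w(t)\to\frac12t+\frac12\mathbf 1\{t>\frac12\}$ for $t\ne\frac12$.

Let $W$ be uniform on $(-1/8,1/8)$ and let $p=\sqrt{2/3}$. Take $\gamma_1=h_W$ with probability $p$, and $\gamma_1=\gamma_{id}$ otherwise.

*Population depth.* The identity lies in a band exactly when it is one of the two generating curves. So $D(\gamma_{id})=1-p^2=1/3$.

Let $x\ne\gamma_{id}$ be continuous. Put $\alpha=\Pr(h_W\le x)$, $\beta=\Pr(h_W\ge x)$ and $\sigma=\alpha+\beta\le1$. Two independent copies of $h_W$ enclose $x$ with probability $2\alpha\beta$.

If $x$ lies in the band of $\gamma_{id}$ and $h_w$, then $x(\tau_w)=h_w(\tau_w)$. The strict ordering then gives $\alpha\le\Pr(W\le w)\le1-\beta$. Such values of $w$ have probability at most $1-\sigma$. Since $2p(1-p)<1/3$,
$$D(x)\le2p^2\alpha\beta+2p(1-p)(1-\sigma)\le\tfrac13\sigma^2+\tfrac13(1-\sigma)\le\tfrac13 .$$
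Equality throughout requires $\sigma=1$ and $\alpha=\beta=1/2$. In that case $h_u\le x\le h_w$ whenever $u<0<w$, which forces a jump of $x$ at $1/2$. Hence $D(x)<1/3$.

*Sample depth.* Let $N$ be the number of warps among the first $n$ that differ from $\gamma_{id}$. For $N\ge2$, the one of rank $r=\lceil N/2\rceil$ among these lies in at least $r(N-r+1)-1\ge N^2/4$ bands. A function with $x(1/4)>1/5$ lies in at most $\binom n2-\binom N2$ bands. If $N>pn$, then
$$\frac{N^2}4+\binom N2=\frac{3N^2}4-\frac N2>\binom n2 ,$$
so every sample median has $m_n(1/4)\le1/5$. By the law of the iterated logarithm, $N>pn$ infinitely often almost surely. Finally, $\hat g_n=m_n$ by Eq. (2). □

### C.3. Construction for Example 2

Let $g(t)=\min(t,1/2)$, and choose $a,b\in\Gamma$ with $a<\gamma_{id}<b$ on $(0,1)$. Choose $h\in\Gamma$ equal to $\gamma_{id}$ on $[0,1/2]$, with $h(3/4)>b(3/4)$. Then $g\circ h=g$.

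Put the probabilities $3/7,\,2/7,\,2/7$ on $(a,\gamma_{id},b)$ in the first model, and on $(a,h,b)$ in the second. The observations have the same distribution in both.

A function that is not an atom misses the three bands formed by two equal curves. Its depth is therefore at most $32/49$. In the first model, $a$, $\gamma_{id}$ and $b$ have depths $33/49$, $36/49$ and $24/49$, so (1b) holds. In the second, $a$ has depth at least $33/49$, while $h$ and $b$ have depth $24/49$, so $a$ is the only maximizer.

Rewrite the second model with template $g\circ a$ and warps $a^{-1}\circ\gamma_i$. This leaves the observations unchanged. Applying the increasing bijection $a^{-1}$ to all function values preserves membership in bands, so (1b) now holds in this model too. The two templates $g$ and $g\circ a$ differ at $t=1/4$. □
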